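\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oo}{\mathcal{O}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Monotone preferences - random interest rate and endowment]{Portfolio Choice Under Monotone Mean-Variance Preferences{\textemdash}Random Interest Rate and Endowment in a One-Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 93E20; 49L12}
\keywords{monotone mean-variance; stochastic factor model; stochastic interest rate; random endowment}

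\begin{abstract}
We study investment under monotone mean-variance preferences when the interest rate and a terminal endowment depend on one non-tradable, non-degenerate diffusion factor. The initial wealth is positive. The data are Lipschitz continuous and, except for the drift of the factor, bounded. For a constant rate and no endowment, Trybu{\l}a and Zawisza proved that the Markowitz strategy is optimal. We give a necessary and sufficient condition for the monotone and the classical optimal values to be equal. If the market price of risk is bounded away from zero, the Markowitz strategy is optimal exactly when the factor is perfectly correlated with the stock, or the rate and the endowment are both constant. An explicit example shows that some condition on the market price of risk is needed here. For imperfect correlation we obtain an optimal strategy in feedback form from the unique strong solution to a Hamilton-Jacobi-Bellman equation. Finally, if the rate and the endowment have a small Lipschitz constant $\varepsilon$, the two values differ by at most $\exp(-\beta\ln^{2}\varepsilon)$ for some $\beta>0$, and this order is sharp.
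\end{abstract}

\maketitle

\section{Introduction.}\label{intro}

In the theory founded by Markowitz \cite{Markowitz}, a square-integrable payoff $\xi$ is ranked by
\[
U_{\theta}(\xi):=\E[\xi]-\frac{\theta}{2}\operatorname{Var}[\xi],
\]
where $\theta>0$ measures risk aversion. This ranking may put a smaller payoff above a larger one. Maccheroni et al. \cite{MMRT} removed the defect by passing to the smallest monotone functional which dominates $U_{\theta}$, namely
\begin{equation}\label{functional}
V_{\theta}(\xi):=\inf\left\{\E[Y\xi]+\frac{1}{2\theta}\left(\E[Y^{2}]-1\right)\colon\ Y\in L^{2},\ Y\geq 0,\ \E[Y]=1\right\}.
\end{equation}
In one period the two criteria can lead to different portfolios. Trybu{\l}a and Zawisza \cite[Theorem 6.1]{TZ} found that in a continuous time stochastic factor model they lead to the same one, although the market is incomplete.

Their theorem has been extended several times. Strub and Li \cite{StrubLi} and \v{C}ern\'y \cite{Cerny} proved it for general continuous prices. Trading constraints were added by Shen and Zou \cite{ShenZou}, Hu et al. \cite{HSX} and Du and Strub \cite{DuStrub}. Chen et al. \cite{Chen} obtained the coincidence for a class of control problems with random coefficients, and Li et al. \cite{LLP2} for complete markets. Jumps can destroy it. In a semimartingale market with a risk-free asset, the two values agree if and only if the variance-optimal martingale measure is non-negative \cite{Cerny,LLP2}. Explicit conditions are known for jump-diffusions with a factor (Li et al. \cite{LLP1}) and for independent returns (\v{C}ern\'y et al. \cite{CRS}).

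The reason for the coincidence under continuous prices is that the Markowitz investor aims at a constant target and can lock it in as soon as it is reached. This is no longer possible when the interest rate is random and no suitable bond is traded, or when the investor holds an unhedgeable claim. Hu et al. \cite[Section 6]{HSX} asked how to solve the monotone problem for a random interest rate, even without constraints. Unhedgeable risk was recently considered in a static insurance model by Han and Li \cite{HanLi}. For incomplete diffusion markets we know only the abstract test of \cite[Theorem 2]{LLP2}, which compares the values by asking whether the Markowitz payoff lies in the domain of monotonicity of $U_{\theta}$.

In this paper we keep the model and the regularity assumptions of \cite[Theorem 6.1]{TZ}, but we allow a bounded Lipschitz interest rate $r(Z_{t})$ and a bounded Lipschitz endowment $f(Z_{T})$, where $Z$ is the factor. Suppose that the initial wealth is positive and that $Z$ is not perfectly correlated with the stock. We prove the following.
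\begin{itemize}
\item The two optimal values are equal if and only if the Markowitz feedback vanishes, for all values of the factor, along a deterministic wealth curve which satisfies three explicit inequalities.
\item If the market price of risk is bounded away from zero, the Markowitz strategy is optimal for $V_{\theta}$ \emph{only} when $r$ and $f$ are constant. So continuity of prices alone does not give the coincidence. Without a condition on the market price of risk there are exceptional models, and we exhibit one.
\item The monotone problem always has an optimal strategy in feedback form, determined by the unique strong solution to a Hamilton-Jacobi-Bellman (HJB) equation. This answers the question of \cite{HSX} for the unconstrained one-factor model.
\item If $r$ and $f$ have a small Lipschitz constant $\varepsilon$, the values differ by at most $\exp(-\beta\ln^{2}\varepsilon)$. Our range of $\beta$ is explicit, and in an example its upper end is the exact rate.
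\end{itemize}

We do not use the differential game of \cite{TZ}. Following \v{C}ern\'y et al. \cite{CMMR} and \cite{Cerny}, we reduce the problem to minimizing a quadratic shortfall, a criterion of the type studied by F\"ollmer and Leukert \cite{FL}. The comparison with the Markowitz strategy rests on changes of measure which hold the factor near a chosen path. Controlling the factor in this way is familiar from superhedging (Cvitani\'c et al. \cite{CPT}); we use it to find the range of the Markowitz wealth. Stopping a process when it reaches its target is an idea used by Delbaen and Schachermayer \cite{DS} and in \cite{StrubLi}.

Section 2 contains the model and three lemmas. In Section 3 we recall the solution to the quadratic hedging problem. The shortfall problem is solved in Section 4, and the Markowitz wealth is analyzed in Section 5. The main theorems are stated and proved in Section 6. Section 7 gives two examples.

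\section{General model description.}

Let $(\Omega,\F,P)$ be the Wiener space of two independent Brownian motions $W^{1},W^{2}$ on $[0,T]$, with the augmented natural filtration $(\F_{t})$. The bank account, the stock and the factor satisfy
\begin{equation}\label{model}
\left\{
\begin{aligned}
dB_{s}&=r(Z_{s})B_{s}\,ds,\\
dS_{s}&=\mu(Z_{s})S_{s}\,ds+\sigma(Z_{s})S_{s}\,dW^{1}_{s},\\
dZ_{s}&=a(Z_{s})\,ds+b(Z_{s})(\rho\,dW^{1}_{s}+\bar\rho\,dW^{2}_{s}),
\end{aligned}
\right.
\end{equation}
where $\sigma>0$ is continuous, $\rho\in[-1,1]$ and $\bar\rho:=\sqrt{1-\rho^{2}}$. The market price of risk is $\lambda:=(\mu-r)/\sigma$. At time $T$ the investor receives $f(Z_{T})$; a negative value is a liability. Throughout the paper we assume:
\begin{itemize}
\item[(A)] $a,b,\lambda,r,f$ are Lipschitz continuous, $b,\lambda,r,f$ are bounded, and $\inf b>0$.
\end{itemize}
For constant $r$ and $f=0$ these are the assumptions of \cite[Theorem 6.1]{TZ}, up to the choice of the sign of $b$.

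We put $\mathcal{A}:=a\,\partial_{z}+\frac12b^{2}\partial_{zz}$ and $\bar r:=\sup r$. The norm of $L^{q}(P)$ is $\|\cdot\|_{q}$. For processes, $\|X\|_{\Sp^{q}}:=\|\sup_{s}|X_{s}|\|_{q}$ and $\|\varphi\|_{\Hp^{q}}:=\|(\int\varphi_{s}^{2}ds)^{1/2}\|_{q}$. The constant $C$ may change from line to line. In stochastic equations we often omit the arguments $(Z_{s},s)$.

\subsection*{Performance functional.}
The next representation is known \cite{CMMR,Cerny}.

\begin{lemma}\label{hull}
For $\xi\in L^{2}$ we have
\[
U_{\theta}(\xi)=\max_{c\in\R}\Bigl\{c-\frac{1}{2\theta}-\frac{\theta}{2}\|c-\xi\|_{2}^{2}\Bigr\},\qquad
V_{\theta}(\xi)=\max_{c\in\R}\Bigl\{c-\frac{1}{2\theta}-\frac{\theta}{2}\|(c-\xi)^{+}\|_{2}^{2}\Bigr\}.
\]
The first maximum is attained only at $c=\E[\xi]+1/\theta$.
\end{lemma}

\begin{proof}
The claims about $U_{\theta}$ follow by direct computation. For $Y$ as in \eqref{functional} and any $c$,
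\[
\E\Bigl[Y\xi+\frac{Y^{2}}{2\theta}\Bigr]=c-\E\Bigl[Y(c-\xi)-\frac{Y^{2}}{2\theta}\Bigr]\geq c-\frac{\theta}{2}\|(c-\xi)^{+}\|_{2}^{2}.
\]
Equality holds for $Y=\theta(c-\xi)^{+}$, with $c$ chosen so that $\E[Y]=1$.
\end{proof}

\subsection*{Formulation of the problem.}
Let $\pi_{s}$ be the amount held in the stock. We take $\varphi_{s}:=\sigma(Z_{s})\pi_{s}$ as the control, so that the wealth satisfies
\begin{equation}\label{wealth}
dX_{s}=(rX_{s}+\lambda\varphi_{s})\,ds+\varphi_{s}\,dW^{1}_{s}.
\end{equation}
Initial conditions $(x,z,t)$ mean that $X_{t}=x$, $Z_{t}=z$, and that we use the filtration generated by the Brownian increments after $t$.

\begin{definition}
A strategy $\varphi$ is admissible if it is progressively measurable and $\|\varphi\|_{\Hp^{2}}<\infty$. Only admissible strategies are considered below.
\end{definition}

The investor starts from $(x,z,0)$ with $x>0$ and wants to
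\begin{equation}\label{problem}
\text{maximize}\quad V_{\theta}(\xi^{\varphi}),\qquad\text{where}\quad\xi^{\varphi}:=X_{T}+f(Z_{T}).
\end{equation}
We compare this with the classical problem by means of the gap
\[
\Gamma:=\sup_{\varphi}V_{\theta}(\xi^{\varphi})-\sup_{\varphi}U_{\theta}(\xi^{\varphi})\geq0.
\]

Let $dQ^{0}/dP:=\mathcal{E}(-\int\lambda\,dW^{1})_{T}$. Reading \eqref{wealth} as a linear backward equation with bounded coefficients (see \cite{EPQ}), we get
\begin{equation}\label{backward}
X_{s}=\E^{Q^{0}}\bigl[e^{-\int_{s}^{T}r}X_{T}\bigm|\F_{s}\bigr],\qquad \|X\|_{\Sp^{2}}+\|\varphi\|_{\Hp^{2}}\leq C\|X_{T}\|_{2}.
\end{equation}

\subsection*{Auxiliary results.}
By a \emph{deflator} we mean a process $Y$, of arbitrary sign, such that
\[
dY_{s}=-rY_{s}\,ds-\lambda Y_{s}\,dW^{1}_{s}+\eta_{s}\,dW^{2}_{s},\qquad \|Y\|_{\Sp^{2}}+\|\eta\|_{\Hp^{2}}<\infty.
\]

\begin{lemma}\label{deflator}
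A variable $\chi\in L^{2}$ is the terminal value of a deflator $Y$ if and only if $\E[\chi X_{T}]=0$ for all wealth processes with zero initial capital. In this case $Y_{s}=\E[e^{\int_{s}^{T}r}\chi\,|\,\F_{s}]$, and $XY$ is a martingale for every wealth process $X$.
\end{lemma}

\begin{proof}
The stated conditional expectation is the only square-integrable solution to $dY=-rY\,ds+\beta\,dW^{1}+\eta\,dW^{2}$, $Y_{T}=\chi$. By It\^o's formula, $XY-\int\varphi(\lambda Y+\beta)\,ds$ is a local martingale. Its supremum is integrable, so it is a martingale. Hence the orthogonality holds if and only if $\beta=-\lambda Y$.
\end{proof}

The next lemma expresses the incompleteness of the market.

\begin{lemma}\label{steering}
Let $\rho^{2}<1$, $t<T$, $\alpha\in\R$ and $\gamma\in\mathcal{C}^{1}([t,T])$. There are probability measures $Q^{n}\sim P$, $n\geq1$, equal to $P$ on $\F_{t}$, and $Q^{n}$-Brownian motions $\tilde W$ on $[t,T]$, such that every wealth process satisfies
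\[
dX_{s}=(rX_{s}+\alpha\varphi_{s})\,ds+\varphi_{s}\,d\tilde W_{s},
\]
and $\E^{Q^{n}}[(Z_{s}-\gamma_{s})^{2}]\to0$ for each $s\in(t,T]$.
\end{lemma}

\begin{proof}
On $[t,T]$ use the Girsanov transformation which gives $W^{1}$ the drift $\alpha-\lambda(Z_{s})$ and $W^{2}$ the drift $-n(Z_{s}-\gamma_{s})/(\bar\rho b(Z_{s}))$. Since $b$ is bounded and $a$ is Lipschitz, $\sup_{s}|Z_{s}|$ has a Gaussian tail. So Novikov's condition holds on all short intervals, and the density is a martingale. Under $Q^{n}$ the drift of $Z$ is $a+\rho b(\alpha-\lambda)-n(Z-\gamma)$. Therefore $y(s):=\E^{Q^{n}}[(Z_{s}-\gamma_{s})^{2}]$ satisfies $y'\leq(C-2n)y+C$, where $C$ and $y(t)$ do not depend on $n$.
\end{proof}

\section{Classical smooth solutions and quadratic hedging.}

The quadratic problem is governed by two equations. The first is
\begin{equation}\label{eqH}
H_{t}+\mathcal{A}H+2rH-\frac{(\lambda H+\rho bH_{z})^{2}}{H}=0,\qquad H(z,T)=1.
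\end{equation}
Given $H$, we put
\[
\zeta:=-\lambda-\rho b\frac{H_{z}}{H},\qquad \nu:=\bar\rho b\frac{H_{z}}{H}.
\]
For a bounded Lipschitz function $g$ the second equation is
\begin{equation}\label{eqv}
v_{t}+\mathcal{A}v+b(\bar\rho\nu-\rho\lambda)v_{z}-rv=0,\qquad v(z,T)=g(z).
\end{equation}

\begin{lemma}\label{smooth}
Equations \eqref{eqH} and \eqref{eqv} have solutions in $\mathcal{C}^{2,1}(\R\times[0,T))\cap\mathcal{C}(\R\times[0,T])$ such that $H$, $1/H$, $H_{z}$ and $v$ are bounded and
\begin{equation}\label{gradv}
|v_{z}|\leq C\left(\Lip g+\|g\|_{\infty}\Lip r\right).
\end{equation}
The function $v$ is given by the Feynman-Kac formula. The constant $C$ and the bounds on $H$, $1/H$, $H_{z}$ depend only on $T$, $\rho$ and the bounds in {\rm(A)}.
\end{lemma}

\begin{proof}
Consider the linear problem
\[
w_{t}+\mathcal{A}w+\kappa w_{z}+hw+j=0,\qquad w(\cdot,T)=g,
\]
where $h,j$ are bounded Lipschitz functions of $z$, and $\kappa$ is bounded and locally H\"older continuous on $\R\times[0,T)$. The semigroup $(P_{s})$ of $Z$ satisfies
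\[
\Lip(P_{s}\psi)\leq C\Lip\psi,\qquad \Lip(P_{s}\psi)\leq Cs^{-1/2}\|\psi\|_{\infty}.
\]
The second bound follows from the Bismut-Elworthy-Li formula \cite{EL}, applied to mollified coefficients. Hence
\[
w(\cdot,t)=P_{T-t}g+\int_{t}^{T}P_{s-t}(\kappa w_{z}+hw+j)(\cdot,s)\,ds
\]
can be solved by contraction, in an exponentially weighted norm, among bounded functions which are uniformly Lipschitz in $z$. The function $L(t):=\Lip w(\cdot,t)$ satisfies
\[
L(t)\leq CM+C\int_{t}^{T}(s-t)^{-1/2}L(s)\,ds,\qquad M:=\Lip g+\|w\|_{\infty}\Lip h+\Lip j,
\]
so $L\leq CM$ by the singular Gronwall inequality. Interior $L^{q}$ estimates show that $w_{z}$ is locally H\"older continuous, and Schauder estimates then show that $w$ is a classical solution. By It\^o's formula it has the Feynman-Kac representation.

For \eqref{eqH} we use the power transformation of Zariphopoulou \cite{Zari}, as in \cite{TZ}. Take $\kappa=-2\rho b\lambda$. If $\rho^{2}\neq\frac12$, take $h=(1-2\rho^{2})(2r-\lambda^{2})$, $j=0$, $g=1$. Then $w$ lies between two positive constants, and $H=w^{1/(1-2\rho^{2})}$ solves \eqref{eqH}. If $\rho^{2}=\frac12$, take $h=0$, $j=2r-\lambda^{2}$, $g=0$ and $H=e^{w}$. Finally, \eqref{eqv} is the linear problem with $\kappa=b(\bar\rho\nu-\rho\lambda)$, $h=-r$, $j=0$.
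\end{proof}

Let $N$ be the wealth process given by
\[
dN_{s}=N_{s}\bigl((r+\lambda\zeta)\,ds+\zeta\,dW^{1}_{s}\bigr),\qquad N_{t}=1,
\]
and let $D_{s}:=H(Z_{s},s)N_{s}$. Both $N$ and $1/N$ belong to every $\Sp^{q}$. It\^o's formula and \eqref{eqH} give $dD=D(-r\,ds-\lambda\,dW^{1}+\nu\,dW^{2})$. So $D$ is a positive deflator with $D_{T}=N_{T}$, and for every wealth process
\begin{equation}\label{price}
\E[N_{T}X_{T}]=xH(z,t),\qquad\text{in particular}\quad\E[N_{T}^{2}]=H(z,t).
\end{equation}
The following description of the quadratic hedge is standard (see Lim \cite{Lim} or \v{C}ern\'y and Kallsen \cite{CK}).

\begin{lemma}\label{hedge}
Let $\chi$ be a bounded random variable and let $(\Pi,\psi_{1},\psi_{2})$ solve
\[
d\Pi=(r\Pi+\lambda\psi_{1}-\nu\psi_{2})\,ds+\psi_{1}\,dW^{1}+\psi_{2}\,dW^{2},\qquad\Pi_{T}=\chi.
\]
The unique minimizer of $\|\chi-X_{T}\|_{2}$ is $\varphi=\psi_{1}+\zeta(X-\Pi)$. For this strategy
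\begin{equation}\label{J}
\Pi-X=NJ,\qquad J:=\Pi_{t}-x+\int_{t}^{\cdot}\frac{\psi_{2}}{N}\,(dW^{2}-\nu\,ds),
\end{equation}
the process $DJ$ is a deflator, and $\|X\|_{\Sp^{q}}+\|\varphi\|_{\Hp^{q}}\leq C_{q}(|x|+\|\chi\|_{\infty})$ for all $q\geq2$. If $\chi=g(Z_{T})$, then $\Pi=v$, $\psi_{1}=\rho bv_{z}$ and $\psi_{2}=\bar\rho bv_{z}$.
\end{lemma}

\begin{proof}
The backward equation is linear with bounded coefficients, so $\|\Pi\|_{\Sp^{q}}+\|\psi_{i}\|_{\Hp^{q}}\leq C_{q}\|\chi\|_{\infty}$ (see \cite[Section 5]{EPQ}). The processes $\Pi-X$ and $NJ$ have the same initial value, and both solve
\[
dE=E\bigl((r+\lambda\zeta)\,ds+\zeta\,dW^{1}\bigr)+\psi_{2}(dW^{2}-\nu\,ds).
\]
This proves \eqref{J}. The moment bounds follow from the inequalities of H\"older and Burkholder-Davis-Gundy. By the product rule $DJ$ is a deflator, with terminal value $\chi-X_{T}$. Lemma \ref{deflator} shows that $X_{T}$ is the orthogonal projection of $\chi$ on the attainable payoffs, and by \eqref{backward} it determines $\varphi$. The last claim is It\^o's formula.
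\end{proof}

\section{Solution to the auxiliary shortfall problem.}

In this section $\rho^{2}<1$, the function $g$ is bounded and Lipschitz, and $x\in\R$ is arbitrary. Lemma \ref{hull} leads to the problem
\begin{equation}\label{short}
u(x,z,t):=\inf_{\varphi}\frac12\bigl\|(g(Z_{T})-X_{T})^{+}\bigr\|_{2}^{2}.
\end{equation}
Let $r_{*}:=\inf r$ if $\sup g\geq0$, and $r_{*}:=\sup r$ otherwise. Define
\[
m(t):=e^{-r_{*}(T-t)}\sup g,\qquad \Oo:=\{(x,z,t)\colon 0<t<T,\ x<m(t)\},
\]
and $\tau:=\inf\{s\geq t\colon X_{s}\geq m(s)\}\wedge T$. A strategy is called \emph{stopped} if it vanishes after $\tau$.

\begin{lemma}\label{exist}
\begin{enumerate}
\item[(i)] Problem \eqref{short} has a stopped minimizer.
\item[(ii)] A strategy is a minimizer if and only if $(g(Z_{T})-X_{T})^{+}$ is the terminal value of a deflator $Y$. This deflator is the same for all minimizers.
\item[(iii)] For a stopped minimizer, $X_{T}\leq C(1+x^{+})$ and
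\begin{equation}\label{moments}
\|X\|_{\Sp^{q}}+\|Y\|_{\Sp^{q}}+\|\varphi\|_{\Hp^{q}}\leq C_{q}(1+|x|),\qquad q\geq2.
\end{equation}
\item[(iv)] For $t<T$ we have $u(x,z,t)>0$ if and only if $x<m(t)$. The function $\sqrt{u}$ is convex in $x$, and $\sqrt{2u}-\sqrt{H}\,|x|$ is bounded on $\Oo$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $r(z)m(s)\geq m'(s)$ for all $z$. So if a strategy is switched off at $\tau<T$, its wealth stays at or above $m$ and there is no shortfall. Thus stopping does not increase the cost. For a stopped strategy $X_{T}\leq C(1+x^{+})$, so
\[
\chi:=\max\{g(Z_{T}),X_{T}\}=X_{T}+(g(Z_{T})-X_{T})^{+}\quad\text{satisfies}\quad|\chi|\leq C(1+x^{+}).
\]
By \eqref{backward}, a minimizing sequence of stopped strategies is therefore bounded in $\Hp^{2}$. The cost is convex and continuous, so any weak limit point is a minimizer. It remains to stop it.

(ii) By Lemma \ref{deflator}, the stated condition is the first-order condition of a convex differentiable problem. If two minimizers had different shortfalls, their average would have a smaller cost.

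(iii) Since $\chi-X_{T}=Y_{T}$, a stopped minimizer is the quadratic hedge of the bounded claim $\chi$. Apply Lemma \ref{hedge}, and Doob's inequality for $Y$.

(iv) We have seen that $u=0$ for $x\geq m(t)$. Conversely, let $X_{T}\geq g(Z_{T})$. By \eqref{backward}, $X$ is bounded below. Under the measures of Lemma \ref{steering} with $\alpha=0$, the discounted wealth is therefore a supermartingale. So
\[
x\geq\lim_{n}\E^{Q^{n}}\bigl[e^{-\int_{t}^{T}r(Z_{s})ds}g(Z_{T})\bigr]=e^{-\int_{t}^{T}r(\gamma_{s})ds}g(\gamma_{T}).
\]
The supremum of the right side over $\gamma$ is $m(t)$. Next, $\|(g(Z_{T})-X_{T})^{+}\|_{2}$ is jointly convex in $(x,\varphi)$, so $\sqrt u$ is convex in $x$. Finally, we use \eqref{price}. The wealth $xN$ gives $\sqrt{2u}\leq\sqrt H|x|+C$. Every wealth process has $\|X_{T}\|_{2}\geq\sqrt H|x|$, so on $\Oo$ we get $\sqrt{2u}=\|\chi-X_{T}\|_{2}\geq\sqrt H|x|-C$.
\end{proof}

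Put $p(x,z,t):=Y_{t}$. Our regularity proof begins with the monotonicity method of Hu and Peng \cite{HuPeng}. Because the loss function has a flat part, that method does not control the difference of two strategies. We estimate a weighted difference instead.

\begin{lemma}\label{lipschitz}
The functions $p$ and $u$ are continuous on $\R^{2}\times[0,T]$ and locally Lipschitz on $\R^{2}\times[0,T)$. Moreover, $u_{x}=-p$.
\end{lemma}

\begin{proof}
Take $(x,z,t)$ and $(x',z',t')$ in a bounded set. Let $\ell:=T-t$, $\ell':=T-t'$ and
\[
\delta:=|x-x'|+|z-z'|+|\sqrt{\ell}-\sqrt{\ell'}|.
\]
Brownian scaling turns the problem on $[t,T]$ into a problem on $[0,1]$ with coefficients $\ell a$, $\sqrt\ell b$, $\sqrt\ell\lambda$, $\ell r$, and it preserves the norms in \eqref{moments}. (For $\ell=0$ take $\varphi=0$ and constant $X,Y$.) So we may realize stopped minimizers of both problems on $[0,1]$ with the same Brownian motion.

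Write $r_{s}=\ell r(Z_{s})$, $\lambda_{s}=\sqrt\ell\lambda(Z_{s})$ and $g=g(Z_{1})$. Primes refer to the second problem, and $\Delta$ denotes an unprimed quantity minus the primed one. The usual stability estimate for $Z$ gives
\begin{equation}\label{stab}
\|\Delta r\|_{\Sp^{q}}+\|\Delta\lambda\|_{\Sp^{q}}+\|\Delta g\|_{q}\leq C_{q}\delta.
\end{equation}
Let $d:=\|\Delta Y_{1}\|_{2}$. By Lemma \ref{deflator}, $|\Delta p|\leq C(d+\delta)$. We show that $d\leq C\delta$.

Define $\Theta:=XY'-X'Y$ and $\Lambda:=\varphi Y'-\varphi'Y$. We have
\begin{equation}\label{cross}
\begin{aligned}
d(XY')&=(X\Delta r+\varphi\Delta\lambda)Y'\,ds+(\varphi-\lambda'X)Y'\,dW^{1}+X\eta'\,dW^{2},\\
d(X'Y)&=-(X'\Delta r+\varphi'\Delta\lambda)Y\,ds+(\varphi'-\lambda X')Y\,dW^{1}+X'\eta\,dW^{2}.
\end{aligned}
\end{equation}
By \eqref{moments}, \eqref{stab} and H\"older's inequality, the drift $R$ of $\Theta$ satisfies $\|\int_{0}^{1}|R|\,ds\|_{2}\leq C\delta$.

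Let $e:=(X_{1}-g)^{+}$. This variable is bounded by Lemma \ref{exist}(iii), and so is $e'$. Since $X_{1}=g+e-Y_{1}$ and $eY_{1}=e'Y_{1}'=0$, we get
\[
\Theta_{1}=Y_{1}\Delta g-(g+e+e')\Delta Y_{1},\qquad\text{so}\qquad\|\Theta_{1}\|_{2}\leq C(d+\delta).
\]
The process $\Theta-\int R\,ds$ is a square-integrable martingale. Its $dW^{1}$ coefficient equals $\Lambda-\lambda'\Theta+X'Y\Delta\lambda$. Doob's inequality and the It\^o isometry now yield
\[
\|\Theta\|_{\Sp^{2}}+\|\Lambda\|_{\Hp^{2}}\leq C(d+\delta).
\]
As $XY$ and $X'Y'$ are martingales, adding the two equations in \eqref{cross} gives
\[
\bigl|\E[\Delta X_{1}\Delta Y_{1}]\bigr|=\Bigl|\Delta x\,\Delta p-\E\int_{0}^{1}(\Theta\Delta r+\Lambda\Delta\lambda)\,ds\Bigr|\leq C\delta(d+\delta).
\]
From $Y_{1}=(g-X_{1})^{+}$ we have $(\Delta Y_{1})^{2}\leq\Delta Y_{1}(\Delta g-\Delta X_{1})$. Thus $d^{2}\leq C\delta(d+\delta)$. It follows that $d\leq C\delta$ and $|\Delta p|\leq C\delta$.

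For equal $(z,t)$, convexity of the loss gives
\[
u(x',z,t)\geq u(x,z,t)-\E[Y_{1}(X_{1}'-X_{1})]=u(x,z,t)-p(x,z,t)(x'-x).
\]
Since $p$ is continuous, $u_{x}=-p$. The claims about $u$ follow from $u(x,z,t)=\int_{x}^{\max m}p(y,z,t)\,dy$.
\end{proof}

If we condition on the Brownian path up to time $s$, a minimizer and its deflator satisfy the condition of Lemma \ref{exist}(ii) for the data $(X_{s},Z_{s},s)$. Hence, for every minimizer,
\begin{equation}\label{markov}
Y_{s}=p(X_{s},Z_{s},s),\qquad u(X_{s},Z_{s},s)=\tfrac12\E[Y_{T}^{2}\,|\,\F_{s}].
\end{equation}
For an arbitrary strategy we have the dynamic programming inequality
\begin{equation}\label{dpp}
u(x,z,t)\leq\E[u(X_{s},Z_{s},s)].
\end{equation}
To see it, continue after time $s$ with the stopped minimizer attached to the nearest point of a grid of mesh $\delta$. By \eqref{moments}, the conditional cost exceeds $u(X_{s},Z_{s},s)$ by at most $C\delta(1+X_{s}^{2})$.

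The HJB equation is $\min_{\varphi\in\R}\mathcal{L}^{\varphi}w=0$, where
\[
\mathcal{L}^{\varphi}w:=w_{t}+\mathcal{A}w+(rx+\lambda\varphi)w_{x}+\tfrac12\varphi^{2}w_{xx}+\rho b\varphi w_{xz}.
\]
For $w_{xx}>0$ it reads
\begin{equation}\label{hjb}
w_{t}+\mathcal{A}w+rxw_{x}-\frac{(\lambda w_{x}+\rho bw_{xz})^{2}}{2w_{xx}}=0.
\end{equation}

\begin{definition}\label{strong}
A continuous function $w\geq0$ on $\R^{2}\times[0,T]$ is a strong solution to \eqref{hjb} if:
\begin{enumerate}
\item[(i)] $w(x,z,T)=\frac12((g(z)-x)^{+})^{2}$, $w=0$ for $x\geq m(t)$, and $\sqrt{2w}-\sqrt H|x|$ is bounded on $\Oo$;
\item[(ii)] on $\Oo$ the weak derivatives which occur in $\mathcal{L}^{\varphi}w$ are locally bounded, and $w_{xx}$ is locally bounded below by positive constants;
\item[(iii)] equation \eqref{hjb} holds almost everywhere in $\Oo$.
\end{enumerate}
\end{definition}

Let $\mathcal{G}$ be the set of points of $\Oo$ at which $p=-u_{x}$ is differentiable in $(x,z,t)$. By Rademacher's theorem $\Oo\setminus\mathcal{G}$ is a null set. We shall see that $u_{xx}>0$ on $\mathcal{G}$, and we define
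\begin{equation}\label{Phi}
\Phi:=-\frac{\lambda u_{x}+\rho bu_{xz}}{u_{xx}}\quad\text{on }\mathcal{G},\qquad\Phi:=0\quad\text{elsewhere}.
\end{equation}
We need three results of Krylov: see \cite[Chapter 2, Sections 2, 6 and 10]{Krylov} and \cite[Appendix 2]{Krylov2}.
\begin{enumerate}
\item[(K1)] Let $\Xi$ be an It\^o process in $\R^{2}$ with diffusion matrix $A_{s}$. If its drift is bounded until the exit time $\vartheta$ from a ball, then $\E\int_{0}^{\vartheta\wedge T}(\det A_{s})^{1/3}|h(\Xi_{s},s)|\,ds\leq C\|h\|_{L^{3}}$ for all Borel functions $h$.
\item[(K2)] A stochastic equation with bounded Borel coefficients and a uniformly elliptic diffusion matrix has a weak solution. Along it, It\^o's formula holds locally for continuous functions whose weak derivatives, of first order in time and up to second order in space, are locally bounded.
\item[(K3)] At almost every point such a function has a Taylor expansion of first order in time and second order in space, with remainder $o(|\Delta t|+|\Delta x|^{2}+|\Delta z|^{2})$.
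\end{enumerate}

\begin{theorem}\label{aux}
Suppose {\rm(A)} holds, $\rho^{2}<1$, and $g$ is bounded and Lipschitz. Then $u$ is the unique strong solution to \eqref{hjb}. The stopped minimizer of \eqref{short} is unique and satisfies
\[
\varphi_{s}=\Phi(X_{s},Z_{s},s),\qquad ds\otimes P\text{-almost everywhere}.
\]
Every other minimizer agrees with it up to time $\tau$.
\end{theorem}

\begin{proof}
1. \emph{Strict convexity.} For $t<T$ and $x<m(t)$, Lemma \ref{exist}(iv) shows that $p>0$ and that $p/\sqrt{2u}$ is non-increasing in $x$. Hence $p$ is strictly decreasing there, and
\[
u_{xx}=-p_{x}\geq\frac{p^{2}}{2u}>0\quad\text{on }\mathcal{G}.
\]
In particular, $\Phi$ is locally bounded on $\Oo$. For $x\geq m(t)$ we have $p=0$. All minimizers share $Y$, so by \eqref{markov} they share $\tau$ and the wealth up to $\tau$.

\medskip
2. \emph{The feedback formula.} Take the stopped minimizer. Almost every $s$ is a Lebesgue point, in $L^{2}(P)$, of the diffusion coefficients of $X$, $Y$ and $Z$. For such $s$, the increment of each of these processes over $[s,s+h]$ equals its diffusion coefficient at $s$ times the Brownian increment, up to $o(\sqrt h)$ in $L^{2}$. On the $\F_{s}$-measurable event $\{(X_{s},Z_{s},s)\in\mathcal{G}\}$ we expand $Y_{s+h}=p(X_{s+h},Z_{s+h},s+h)$ to first order. It follows that on this event
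\[
(\lambda p+p_{x}\varphi_{s}+\rho bp_{z})\frac{W^{1}_{s+h}-W^{1}_{s}}{\sqrt h}+(\bar\rho bp_{z}-\eta_{s})\frac{W^{2}_{s+h}-W^{2}_{s}}{\sqrt h}\to0
\]
in probability. The two fractions form a standard Gaussian vector independent of $\F_{s}$, so both coefficients vanish. The first one gives $\varphi_{s}=\Phi(X_{s},Z_{s},s)$.

Under $Q^{0}$ the drift of $(X,Z)$ is bounded as long as $(X,Z)$ stays in a ball, and $\det A_{s}=\bar\rho^{2}b^{2}\varphi_{s}^{2}$. Apply (K1) to the indicator of $\Oo\setminus\mathcal{G}$. We get $\varphi_{s}=0=\Phi$ almost everywhere on $\{(X_{s},Z_{s},s)\in\Oo\setminus\mathcal{G}\}$. After $\tau$ the state is outside $\Oo$, and again $\varphi_{s}=0=\Phi$.

\medskip
3. \emph{The bound on $u_{zz}$.} Let $(x,z,t)$ range over a compact subset of $\Oo$, and use the stopped minimizer. Let $\vartheta$ be the minimum of $t+h$ and the exit time of $(X,Z)$ from a small fixed ball around $(x,z)$. For small $h$, Step 2 shows that $\varphi$ is uniformly bounded up to $\vartheta$. Also $\E[\vartheta-t]/h\to1$. By Lemma \ref{lipschitz},
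\[
u(X_{\vartheta},Z_{\vartheta},\vartheta)=u(x,Z_{\vartheta},t)-p(x,z,t)(X_{\vartheta}-x)+O\bigl(h+|X_{\vartheta}-x|^{2}+|Z_{\vartheta}-z|^{2}\bigr).
\]
The left side has mean $u(x,z,t)$ by \eqref{markov}. So $|\E[u(x,Z_{\vartheta},t)]-u(x,z,t)|\leq Ch$.

If a smooth function $\psi$ touches $u(x,\cdot,t)$ from above at $z$, it follows that $\mathcal{A}\psi(z)\geq-C$. As $|\psi'(z)|$ is bounded by the local Lipschitz constant of $u$, we get $\psi''(z)\geq-C$. In the same way $\psi''(z)\leq C$ if $\psi$ touches from below. Hence, locally, $u+Cz^{2}$ is convex and $u-Cz^{2}$ is concave in $z$. So $u_{zz}$ is locally bounded. Together with the preceding lemmas and Step 1, this gives (i) and (ii) of Definition \ref{strong}.

\medskip
4. \emph{The equation.} Take a point of $\Oo$ at which the expansion (K3) holds. Use a constant strategy $\varphi$ in \eqref{dpp} with $s=t+h$. Since $u\leq C(1+x^{2})$, the mean of the remainder is $o(h)$, and we get $\mathcal{L}^{\varphi}u(x,z,t)\geq0$. For the stopped minimizer, with $\vartheta$ as in Step 3, \eqref{markov} gives
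\[
0=\E\int_{t}^{\vartheta}\mathcal{L}^{\varphi_{s}}u(x,z,t)\,ds+o(h)\geq\E[\vartheta-t]\min_{\varphi}\mathcal{L}^{\varphi}u(x,z,t)+o(h).
\]
Thus \eqref{hjb} holds at this point.

\medskip
5. \emph{Uniqueness.} Let $w,\tilde w$ be strong solutions and fix $(x_{0},z_{0},t_{0})\in\Oo$. For large $n$ this point belongs to
\[
\Oo_{n}:=\{(x,z,s)\colon t_{0}\leq s<T-1/n,\ -n<x<m(s)-1/n,\ |z|<n\}.
\]
A Borel version of $\Phi^{w}:=-(\lambda w_{x}+\rho bw_{xz})/w_{xx}$ is bounded on $\Oo_{n}$. Let $\Phi^{n}:=\Phi^{w}$ where $|\Phi^{w}|\geq\varepsilon_{n}$, and $\Phi^{n}:=\varepsilon_{n}$ elsewhere. If $\varepsilon_{n}>0$ is small enough, then almost everywhere on $\Oo_{n}$
\[
\mathcal{L}^{\Phi^{n}}w=\tfrac12w_{xx}(\Phi^{n}-\Phi^{w})^{2}\leq1/n,\qquad\mathcal{L}^{\Phi^{n}}\tilde w\geq0.
\]
With the feedback $\Phi^{n}$ the system $(X,Z)$ is uniformly elliptic on $\Oo_{n}$. Let $\Xi_{n}$ be the point at which a weak solution started at $(x_{0},z_{0},t_{0})$ leaves $\Oo_{n}$. By (K2),
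\[
\E[w(\Xi_{n})]\leq w(x_{0},z_{0},t_{0})+T/n,\qquad\tilde w(x_{0},z_{0},t_{0})\leq\E[\tilde w(\Xi_{n})].
\]
The first inequality and Definition \ref{strong}(i) bound the $x$-coordinate of $\Xi_{n}$ in $L^{2}$. The $z$-coordinate is bounded in $L^{2}$ by (A). The function $\tilde w-w$ is continuous, vanishes for $s=T$ and for $x=m(s)$, and is bounded by $C(1+|x|)$ on $\Oo$. So $(\tilde w-w)(\Xi_{n})$ tends to zero in law and is uniformly integrable. We conclude that $\tilde w\leq w$ on $\Oo$. Symmetry and continuity give $\tilde w=w$ everywhere.
\end{proof}

\section{The classical mean-variance problem.}

We return to the initial conditions $(x,z,0)$ with $x>0$. For every strategy and every $c\in\R$, \eqref{price} gives
\begin{equation}\label{coercive}
\E[N_{T}(c-\xi^{\varphi})]=c\,\E[N_{T}]-\E[N_{T}f(Z_{T})]-xH(z,0).
\end{equation}
The function $c\mapsto\min_{\varphi}\|c-\xi^{\varphi}\|_{2}^{2}$ is a squared distance to a closed affine subspace, hence a polynomial of degree at most two. By \eqref{coercive} its $c^{2}$ coefficient is positive. Let $\hat c$ be the unique maximizer of $c-\frac\theta2\min_{\varphi}\|c-\xi^{\varphi}\|_{2}^{2}$. From now on $v$ and $J$ correspond to $\hat g:=\hat c-f$.

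By Lemmas \ref{hull} and \ref{hedge}, the classical problem has exactly one solution. This \emph{Markowitz strategy} is
\begin{equation}\label{mv}
\hat\varphi_{s}=\hat\Phi(\hat X_{s},Z_{s},s),\qquad\hat\Phi(x,z,t):=\rho b(z)v_{z}(z,t)+\zeta(z,t)\bigl(x-v(z,t)\bigr).
\end{equation}
Write $\hat\xi:=\xi^{\hat\varphi}$. The process $\hat Y:=\theta DJ$ is a deflator, and
\begin{equation}\label{Yhat}
\hat Y_{T}=\theta(\hat c-\hat\xi)=\theta N_{T}J_{T},\qquad\E[\hat Y_{T}]=1,\qquad U_{\theta}(\hat\xi)=\hat c-\frac{1+\|\hat Y_{T}\|_{2}^{2}}{2\theta}.
\end{equation}
The next lemma is a quantitative form of the test in \cite[Theorem 5.4]{Cerny} and \cite[Theorem 2]{LLP2}.

\begin{lemma}\label{gap}
For every deflator $Y$ with $Y_{T}\geq0$ and $\E[Y_{T}]=1$ we have
\[
\|\hat Y_{T}^{-}\|_{2}^{2}\leq2\theta\,\Gamma\leq\|Y_{T}-\hat Y_{T}\|_{2}^{2}.
\]
Hence $\Gamma=0$ if and only if $\hat X_{T}\leq\hat g(Z_{T})$, and in this case $\hat\varphi$ solves \eqref{problem}.
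\end{lemma}

\begin{proof}
Taking $c=\hat c$ in Lemma \ref{hull}, we get $V_{\theta}(\hat\xi)\geq U_{\theta}(\hat\xi)+\|\hat Y_{T}^{-}\|_{2}^{2}/(2\theta)$. By Lemma \ref{deflator}, $\E[Y_{T}\xi^{\varphi}]$ does not depend on $\varphi$. So \eqref{functional} and \eqref{Yhat} give
\[
V_{\theta}(\xi^{\varphi})\leq\E[Y_{T}\hat\xi]+\frac{\|Y_{T}\|_{2}^{2}-1}{2\theta}=U_{\theta}(\hat\xi)+\frac{\|Y_{T}-\hat Y_{T}\|_{2}^{2}}{2\theta}.
\]
If $\hat Y_{T}\geq0$, we may take $Y=\hat Y$.
\end{proof}

It remains to decide when the Markowitz wealth can obey a bound. The following lemma is the main step.

\begin{lemma}\label{barrier}
Let $\rho^{2}<1$, $t_{0}<T$ and $A\in\F_{t_{0}}$ with $P(A)>0$. Suppose that $\hat X$ is bounded above on $A\times[t_{0},T]$, and let $k(t):=\esssup_{A}\hat X_{t}$. Then:
\begin{enumerate}
\item[(i)] $k(s)\geq k(t)e^{r(y)(s-t)}$ for all $y\in\R$ and $t_{0}\leq t\leq s\leq T$;
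\item[(ii)] $\hat\Phi(k(t),\cdot,t)\equiv0$ for all but countably many $t\in[t_{0},T)$;
\item[(iii)] if $\hat X_{T}\leq\hat g(Z_{T})$ on $A$, then $k(T-)\leq\inf\hat g$.
\end{enumerate}
If $\hat X$ is instead bounded below on $A\times[t_{0},T]$, then {\rm(ii)} holds with the essential infimum in place of $k$.
\end{lemma}

\begin{proof}
Fix $t\in[t_{0},T)$, $y,\alpha\in\R$ and $\delta>0$. Let $A':=A\cap\{\hat X_{t}>k(t)-\delta\}$, and take the measures $Q^{n}$ of Lemma \ref{steering} with $\gamma\equiv y$. The function $\hat\Phi$ is affine in $x$, and its coefficients are bounded and continuous on $\R\times[0,T)$. So $\E^{Q^{n}}[\hat X_{s}^{2}]$ is bounded uniformly in $n$ and $s$, and $e_{n}(s):=\E^{Q^{n}}[\hat X_{s}\,|\,A']$ satisfies
\[
e_{n}'(s)=r(y)e_{n}(s)+\alpha\hat\Phi(e_{n}(s),y,s)+R_{n}(s),\qquad e_{n}(t)=\E[\hat X_{t}\,|\,A'].
\]
The error $R_{n}$ comes from replacing $Z_{s}$ by $y$. It is uniformly bounded, and it tends to zero on $(t,T)$ by Lemma \ref{steering} and the Cauchy-Schwarz inequality. Since $Q^{n}\sim P$, we have $e_{n}(s)\leq k(s)$. Let $n\to\infty$ and then $\delta\to0$. We find that the solution to
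\begin{equation}\label{ode}
e'(s)=r(y)e(s)+\alpha\hat\Phi(e(s),y,s),\qquad e(t)=k(t),
\end{equation}
satisfies $e\leq k$ on $[t,T]$. Under the assumption of (iii), the same limits give $e(T)\leq\hat g(y)$. The choice $\alpha=0$ proves (i) and, letting $t\uparrow T$, also (iii).

By (i), $e^{-r(0)t}k(t)$ is monotone, so $k$ has at most countably many discontinuities. Suppose that $\hat\Phi(k(t),y,t)\neq0$ for some $y$. Then, for some $\delta>0$, the function $\hat\Phi(\cdot,y,\cdot)$ has constant sign and is bounded away from zero on the rectangle $[k(t),k(t)+\delta]\times[t,t+\delta]$. Given $s\in(t,t+\delta]$, choose $\alpha$ so that the right side of \eqref{ode} exceeds $\delta/(s-t)$ on this rectangle. Then $e$ reaches the level $k(t)+\delta$ before time $s$, and it cannot fall below this level up to time $s$. Thus $k(s)\geq k(t)+\delta$ for all $s\in(t,t+\delta]$, and $k$ is discontinuous at $t$. This proves (ii).

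For the last claim, apply the same argument to $-\hat X$, which solves an equation of the same form.
\end{proof}

\section{General result.}

For $c\in\R$, let $u^{c}$ be the value function \eqref{short} for $g=c-f$. We shall use the following condition:
\begin{itemize}
\item[(N)] the only bounded $\mathcal{C}^{1}$ solution to $\rho b(z)w'(z)+\lambda(z)w(z)=0$ on $\R$ is $w=0$.
\end{itemize}
For $\rho=0$ it means that $\lambda$ does not vanish identically on any interval. For $\rho\neq0$ it means that
\[
w_{0}(z):=\exp\Bigl\{-\int_{0}^{z}\frac{\lambda(y)}{\rho b(y)}\,dy\Bigr\}
\]
is unbounded. In both cases (N) holds whenever $\inf|\lambda|>0$.

\begin{theorem}\label{main}
Suppose {\rm(A)} holds and $x>0$. If $\rho^{2}=1$, or if $r$ and $f$ are constant, then $\Gamma=0$ and the Markowitz strategy solves \eqref{problem}. For $\rho^{2}<1$ the following statements hold.
\begin{enumerate}
\item[(i)] The function $c\mapsto c-\frac{1}{2\theta}-\theta u^{c}(x,z,0)$ has a unique maximizer $c^{*}$, and its maximum is the value of \eqref{problem}. Let $\Phi$ be given by \eqref{Phi}, where $u=u^{c^{*}}$ is the unique strong solution to \eqref{hjb} for $g=c^{*}-f$. There is an optimal strategy which satisfies
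\[
\pi^{*}_{s}=\frac{\Phi(X^{*}_{s},Z_{s},s)}{\sigma(Z_{s})},\qquad ds\otimes P\text{-almost everywhere}.
\]
A strategy $\varphi$ is optimal if and only if it agrees with this one up to $\tau$ and $\xi^{\varphi}\geq c^{*}$ on $\{\tau<T\}$.
\item[(ii)] We have $\Gamma=0$ if and only if there is a function $k\colon[0,T)\to\R$ such that
\[
k(0)\geq x,\qquad e^{-\bar rt}k(t)\ \text{is non-decreasing},\qquad k(T-)\leq\hat c-\sup f,
\]
and $\hat\Phi(k(t),\cdot,t)\equiv0$ for almost every $t$.
\item[(iii)] Under {\rm(N)}, in particular if $\inf|\lambda|>0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma=0$;
\item[(b)] the Markowitz strategy solves \eqref{problem};
\item[(c)] $r$ and $f$ are constant.
\end{enumerate}
\item[(iv)] Suppose that $\rho\neq0$ and $\lambda\not\equiv0$, but not necessarily {\rm(N)}. If the Markowitz strategy solves \eqref{problem}, then $f$ is an affine function of $w_{0}$. If in addition $f$ is constant, then $r$ is an affine function of $w_{0}$.
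\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho^{2}=1$, or if $r$ and $f$ are constant, then $\psi_{2}=\bar\rho bv_{z}=0$ and $J$ is constant. By \eqref{Yhat}, $\hat Y_{T}$ is a multiple of $N_{T}$ with mean one, so it is positive. Lemma \ref{gap} gives the first assertion. From now on $\rho^{2}<1$.

\medskip
(i) By Lemma \ref{hull}, problem \eqref{problem} amounts to maximizing the concave functional
\[
(c,\varphi)\mapsto c-\frac{1}{2\theta}-\frac\theta2\|(c-\xi^{\varphi})^{+}\|_{2}^{2}.
\]
Its maximum over $\varphi$ is the function in the statement, which is therefore concave and finite. It tends to $-\infty$ as $c\to-\infty$. It also does so as $c\to+\infty$, by \eqref{coercive} and the positivity of $N_{T}$. So a maximizer exists.

Two maximizing pairs $(c,\varphi)$ have the same shortfall $(c-\xi^{\varphi})^{+}$, since otherwise their average would be better. Hence they have the same $c$. The optimal strategies are thus exactly the minimizers of \eqref{short} for $g=c^{*}-f$. The stopped minimizer has no shortfall on $\{\tau<T\}$, so the remaining claims follow from Lemma \ref{exist}(ii) and Theorem \ref{aux}.

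\medskip
(ii) Let $\Gamma=0$. By Lemma \ref{gap}, $\hat X_{T}\leq\hat g(Z_{T})$, and by \eqref{backward} the process $\hat X$ is bounded above. Lemma \ref{barrier} with $t_{0}=0$ and $A=\Omega$ gives a function $k$ with $k(0)=x$ and with the other stated properties.

Conversely, let $k$ be given. It is positive, since $x>0$. We may take it right-continuous and put $k(T):=k(T-)$. For almost every $s$ we have $\hat\varphi_{s}=\zeta(Z_{s},s)(\hat X_{s}-k(s))$. Hence
\[
d(k-\hat X)=(k-\hat X)\bigl((r+\lambda\zeta)\,ds+\zeta\,dW^{1}\bigr)+dk-rk\,ds,
\]
and therefore
\begin{equation}\label{voc}
k(T)-\hat X_{T}=N_{T}\Bigl(k(0)-x+\int_{0}^{T}\frac{dk(s)-r(Z_{s})k(s)\,ds}{N_{s}}\Bigr).
\end{equation}
The right side is non-negative, because $dk\geq\bar rk\,ds$. So $\hat X_{T}\leq k(T)\leq\hat g(Z_{T})$, and $\Gamma=0$.

\medskip
(iii) and (iv). We already know that (c) implies (a) and that (a) implies (b). Assume (b), so that $\hat\varphi$ is one of the strategies described in (i). If $\tau=T$ almost surely, then $\hat X\leq m$ is bounded above. Otherwise choose $t_{0}<T$ such that $A:=\{\tau\leq t_{0}\}$ has positive probability. On $A$ we have $\hat X_{T}\geq c^{*}-\sup f$, so by \eqref{backward} the process $\hat X$ is bounded below on $A\times[t_{0},T]$.

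In both cases Lemma \ref{barrier} gives, for all but countably many $t$ in some interval $(t_{0},T)$, a number $k(t)$ with $\hat\Phi(k(t),\cdot,t)\equiv0$. For such $t$ the bounded function $w:=H(\cdot,t)(v(\cdot,t)-k(t))$ satisfies
\begin{equation}\label{key}
\rho bw'+\lambda w=H(\cdot,t)\,\hat\Phi(k(t),\cdot,t)=0.
\end{equation}
Note also that $\hat g\not\equiv0$. Indeed, otherwise $v=0$ and $J=-x<0$, which contradicts \eqref{Yhat}.

Under (N), equation \eqref{key} gives $v(\cdot,t)\equiv k(t)$. By continuity $v$ does not depend on $z$ for $t\in(t_{0},T]$. So $\hat g$ is a non-zero constant, and $f$ is constant. Equation \eqref{eqv} becomes $v_{t}=r(z)v$, with $v\neq0$ near $T$. Thus $r$ is constant, which proves (iii).

In the setting of (iv), \eqref{key} shows that $v(\cdot,t_{n})$ is a linear combination of $1$ and $w_{0}/H(\cdot,t_{n})$ along some sequence $t_{n}\uparrow T$. Any finite pointwise limit of such combinations is a combination of $1$ and $w_{0}$. Indeed, $H(\cdot,t_{n})\to1$, and evaluation at two points where $w_{0}$ takes different values shows that the coefficients converge. Since $v(\cdot,t_{n})\to\hat g$, the claim about $f$ follows. If $f$ is constant, the Feynman-Kac formula gives $(\hat g-v(\cdot,t_{n}))/(T-t_{n})\to\hat g\,r$, and the claim about $r$ follows too.
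\end{proof}

\begin{remark}
For constant $r$ and $f=0$, \eqref{Yhat} gives $v=e^{rt}\bigl(x+e^{rT}/(\theta H(z,0))\bigr)$. In forward units \eqref{mv} is then the strategy of \cite[Theorem 6.1]{TZ}, whose function $G$ equals $-e^{2r(T-t)}/H$. The wealth processes $\hat X$ and $X^{*}$ belong to every $\Sp^{q}$, so they also satisfy the stronger admissibility condition of \cite{TZ}.
\end{remark}

Under (N) and $\rho^{2}<1$, any dependence of $r$ or $f$ on the factor makes the gap positive. We now show that the gap is nevertheless smaller than every power of the size of this dependence. Let $K$ be a common bound for the Lipschitz constants and supremum norms in (A) and for $1/b$. By Lemma \ref{smooth}, $|\zeta|$ is bounded in terms of $K$, $\rho$ and $T$.

\begin{theorem}\label{rate}
Suppose {\rm(A)} holds and $x>0$. Let $\bar\zeta>0$ be a bound for $|\zeta|$, and let $0<\beta<1/(2T\bar\zeta^{2})$. There is $\varepsilon_{0}>0$, depending only on $\beta,\bar\zeta,K,\rho,T,\theta,x$, such that
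\[
\Gamma\leq\exp(-\beta\ln^{2}\varepsilon)\qquad\text{whenever}\quad0<\varepsilon\leq\varepsilon_{0}\ \text{ and }\ \Lip r+\Lip f\leq\varepsilon.
\]
\end{theorem}

\begin{proof}
Comparison with $\varphi=0$ gives $U_{\theta}(\hat\xi)\geq-C$, and \eqref{coercive} gives $\|\hat c-\hat\xi\|_{2}\geq|\hat c|/C-C$. With \eqref{Yhat} these bounds imply $|\hat c|\leq C$. By \eqref{gradv}, $|\psi_{2}|\leq C\varepsilon$, so $\|J-J_{0}\|_{\Sp^{q}}\leq C_{q}\varepsilon$. Since $\theta\E[N_{T}J_{T}]=1$, for small $\varepsilon$ we have $1/C\leq J_{0}\leq C$ and $\|\hat Y_{T}\|_{q}\leq C_{q}$.

Let $\vartheta$ be the first zero of $J$, with $\vartheta=\infty$ if there is none. Fix $\delta\in(0,1)$. As long as $1/N\leq\varepsilon^{\delta-1}$, the integrand in \eqref{J} is bounded by $C\varepsilon^{\delta}$. We apply the exponential martingale inequality to $\ln N$, and to $J$ stopped when $1/N$ exceeds $\varepsilon^{\delta-1}$. For small $\varepsilon$ this gives
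\begin{equation}\label{hit}
P(\vartheta\leq T)\leq\exp\Bigl\{-\frac{((1-\delta)|\ln\varepsilon|-C)^{2}}{2T\bar\zeta^{2}}\Bigr\}+\exp\{-\varepsilon^{-2\delta}/C\}.
\end{equation}

The process $Y^{\circ}_{s}:=\theta D_{s}J_{s\wedge\vartheta}$ is a non-negative deflator, and $Y^{\circ}_{T}=\hat Y_{T}\mathbf{1}_{\{\vartheta>T\}}$. Let $d:=\|Y^{\circ}_{T}-\hat Y_{T}\|_{2}$. By H\"older's inequality, $d^{2}\leq C_{\delta}P(\vartheta\leq T)^{1-\delta}$. Also $|\E[Y^{\circ}_{T}]-1|\leq d\leq\frac12$ for small $\varepsilon$. Lemma \ref{gap} with $Y=Y^{\circ}/\E[Y^{\circ}_{T}]$ gives $\Gamma\leq Cd^{2}$. To finish, choose $\delta$ with $(1-\delta)^{3}>2T\bar\zeta^{2}\beta$ and use \eqref{hit}.
\end{proof}

\section{Two explicit examples.}

\subsection*{A Black-Scholes stock and a small endowment.}
Our first example shows that the rate in Theorem \ref{rate} is sharp, including the constant.

\begin{theorem}\label{sharp}
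Let $r=0$, $\rho=0$, $Z=W^{2}$ and $f(z)=\varepsilon\sin z$, and let $\lambda\neq0$ be constant. Then
\[
\lim_{\varepsilon\downarrow0}\frac{\ln\Gamma}{\ln^{2}\varepsilon}=-\frac{1}{2\lambda^{2}T}.
\]
\end{theorem}

\begin{proof}
Here $H=e^{-\lambda^{2}(T-t)}$, $\zeta=-\lambda$ and $\nu=0$, so the upper bound follows from Theorem \ref{rate}. Further, $N_{s}=\exp(-\lambda W^{1}_{s}-\frac32\lambda^{2}s)$ and $v=\hat c-\varepsilon e^{-(T-t)/2}\sin z$. Thus
\[
J_{T}=J_{0}-\varepsilon I,\qquad I:=\int_{0}^{T}\frac{e^{-(T-s)/2}\cos W^{2}_{s}}{N_{s}}\,dW^{2}_{s}.
\]
Put $\Sigma:=(\int_{0}^{T}N_{s}^{-2}ds)^{1/2}$. Since $\E[\cos^{2}W^{2}_{s}]\geq\frac12$, we have
\[
\E[I\,|\,W^{1}]=0,\qquad\E[I^{2}\,|\,W^{1}]\geq\tfrac12e^{-T}\Sigma^{2},\qquad\E[I^{4}\,|\,W^{1}]\leq C\Sigma^{4}.
\]
By the first relation and \eqref{Yhat}, $J_{0}=1/(\theta\E[N_{T}])$ does not depend on $\varepsilon$. By all three and H\"older's inequality, $\E[I^{+}\,|\,W^{1}]=\frac12\E[|I|\,|\,W^{1}]\geq\Sigma/C$. Lemma \ref{gap} and the conditional Jensen inequality now give
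\[
\Gamma\geq\frac\theta2\,\E\Bigl[N_{T}^{2}\bigl((\varepsilon\Sigma/C-J_{0})^{+}\bigr)^{2}\Bigr]\geq\frac1C\,\tilde P(\Sigma\geq C/\varepsilon),
\]
where $d\tilde P/dP$ is proportional to $N_{T}^{2}$.

Under $\tilde P$ the process $W^{1}$ is a Brownian motion with constant drift. For $\delta\in(0,T)$, Jensen's inequality yields
\[
\ln\Sigma\geq\frac12\ln\delta-\frac1\delta\int_{T-\delta}^{T}\ln N_{s}\,ds.
\]
The right side is Gaussian under $\tilde P$, with variance at least $\lambda^{2}(T-\delta)$. Hence the lower limit of $\ln\Gamma/\ln^{2}\varepsilon$ is at least $-1/(2\lambda^{2}(T-\delta))$. Let $\delta\downarrow0$.
\end{proof}

\subsection*{An exceptional model with a random interest rate.}
The second example shows that (N) cannot be dropped from Theorem \ref{main}(iii). Let $0<\rho^{2}<1$, $b=1$, $f=0$ and
\begin{equation}\label{special}
a(z)=\bigl(\tfrac32+\rho^{2}\bigr)\tanh z,\qquad\lambda(z)=2\rho\tanh z,\qquad r(z)=\bar r-2\rho^{2}\sech^{2}z,
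\end{equation}
where $\bar r$ is any constant. Assumption (A) holds. The function $w_{0}=\sech^{2}$ is bounded, and $r$ is an affine function of it, as Theorem \ref{main}(iv) requires.

\begin{theorem}\label{exception}
In model \eqref{special}, with $x>0$, we have $\Gamma=0$ if and only if $\theta xM\leq1$, where
\[
M:=2\rho^{2}\,\E\Bigl[N_{T}\int_{0}^{T}\frac{e^{\bar rs}\sech^{2}Z_{s}}{N_{s}}\,ds\Bigr]\in(0,\infty)
\]
does not depend on $\theta$ or $x$.
\end{theorem}

\begin{proof}
Since $\lambda^{2}-2r$ is constant, $H$ does not depend on $z$. So $\zeta=-\lambda$ and $\nu=0$. From $w_{0}'=-2w_{0}\tanh$ and $w_{0}''=(6\tanh^{2}-2)w_{0}$ we get
\[
(a-\rho\lambda)w_{0}'+\tfrac12w_{0}''-rw_{0}=(2\rho^{2}-1-\bar r)w_{0}.
\]
Therefore the solution to \eqref{eqv} is $v=k(t)+A(t)w_{0}(z)$, where
\[
k(t)=\hat c\,e^{-\bar r(T-t)},\qquad A'=(1+\bar r-2\rho^{2})A-2\rho^{2}k,\qquad A(T)=0.
\]
As $\rho w_{0}'+\lambda w_{0}=0$, formula \eqref{mv} reduces to $\hat\Phi(x,z,t)=\lambda(z)(k(t)-x)$. Up to a null set, $k$ is thus the only candidate in Theorem \ref{main}(ii). It follows that $\Gamma=0$ if and only if $k(0)\geq x$.

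Identity \eqref{voc} holds for this $k$ whatever the value of $k(0)$. Taking expectations and using \eqref{Yhat}, we get
\[
\frac1\theta=(k(0)-x)\E[N_{T}]+k(0)M=(k(0)-x)(\E[N_{T}]+M)+xM.
\]
So $k(0)\geq x$ exactly when $\theta xM\leq1$.
\end{proof}

\section{Conclusion.}

Under assumption (A) and for positive initial wealth, we have solved the monotone mean-variance problem in the one-factor model with a random interest rate and a random endowment. We have also found exactly when its value equals the Markowitz value. With imperfect correlation and a market price of risk bounded away from zero, the coincidence found in \cite{TZ} holds only for a constant rate and a constant endowment. For small perturbations the difference in value is positive, but it is smaller than every power of their size.

Some questions remain. We have shown that the value function is a strong solution to the HJB equation, not that it is a classical one. The optimal wealth solves the closed-loop equation, but we have not proved that this equation has no other solution. Models with several factors, and models with unbounded rates such as that of Vasicek, are not covered.

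\begin{thebibliography}{99}

\bibitem{Cerny} A. \v{C}ern\'y, \emph{Semimartingale theory of monotone mean-variance portfolio allocation}, Math. Finance 30 (2020), 1168 -- 1178.

\bibitem{CK} A. \v{C}ern\'y, J. Kallsen, \emph{On the structure of general mean-variance hedging strategies}, Ann. Probab. 35 (2007), 1479 -- 1531.

\bibitem{CMMR} A. \v{C}ern\'y, F. Maccheroni, M. Marinacci, A. Rustichini, \emph{On the computation of optimal monotone mean-variance portfolios via truncated quadratic utility}, J. Math. Econ. 48 (2012), 386 -- 395.

\bibitem{CRS} A. \v{C}ern\'y, J. Ruf, M. Schweizer, \emph{Dynamically optimal portfolios for monotone mean-variance preferences}, Math. Oper. Res., doi:10.1287/moor.2025.1136; arXiv:2503.08272.

\bibitem{Chen} Y. Chen, T. Hua, P. Luo, \emph{A robust stochastic control problem with applications to monotone mean-variance problems}, arXiv:2408.08595.

\bibitem{CPT} J. Cvitani\'c, H. Pham, N. Touzi, \emph{Super-replication in stochastic volatility models under portfolio constraints}, J. Appl. Probab. 36 (1999), 523 -- 545.

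\bibitem{DS} F. Delbaen, W. Schachermayer, \emph{The variance-optimal martingale measure for continuous processes}, Bernoulli 2 (1996), 81 -- 105.

\bibitem{DuStrub} J. Du, M. S. Strub, \emph{Monotone and classical mean-variance preferences coincide when asset prices are continuous}, SSRN 4359422, 2023.

\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance 7 (1997), 1 -- 71.

\bibitem{EL} K. D. Elworthy, X.-M. Li, \emph{Formulae for the derivatives of heat semigroups}, J. Funct. Anal. 125 (1994), 252 -- 286.

\bibitem{FL} H. F\"ollmer, P. Leukert, \emph{Efficient hedging: cost versus shortfall risk}, Finance Stoch. 4 (2000), 117 -- 146.

\bibitem{HanLi} X. Han, J. Li, \emph{Optimal insurance with background risk under monotone mean-variance preferences}, arXiv:2612.21517.

\bibitem{HuPeng} Y. Hu, S. Peng, \emph{Solution of forward-backward stochastic differential equations}, Probab. Theory Related Fields 103 (1995), 273 -- 283.

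\bibitem{HSX} Y. Hu, X. Shi, Z. Q. Xu, \emph{Constrained monotone mean-variance problem with random coefficients}, SIAM J. Financial Math. 14 (2023), 838 -- 854.

\bibitem{Krylov} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, New York, 1980.

\bibitem{Krylov2} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, Dordrecht, 1987.

\bibitem{LLP1} Y. Li, Z. Liang, S. Pang, \emph{Comparison between mean-variance and monotone mean-variance preferences under jump diffusion and stochastic factor model}, arXiv:2211.14473.

\bibitem{LLP2} Y. Li, Z. Liang, S. Pang, \emph{Monotone mean-variance portfolio selection in semimartingale markets: martingale method}, arXiv:2403.06190.

\bibitem{Lim} A. E. B. Lim, \emph{Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market}, Math. Oper. Res. 29 (2004), 132 -- 161.

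\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, \emph{Portfolio selection with monotone mean-variance preferences}, Math. Finance 19 (2009), 487 -- 521.

\bibitem{Markowitz} H. Markowitz, \emph{Portfolio selection}, J. Finance 7 (1952), 77 -- 91.

\bibitem{ShenZou} Y. Shen, B. Zou, \emph{Cone-constrained monotone mean-variance portfolio selection under diffusion models}, SIAM J. Financial Math. 13 (2022), SC99 -- SC112.

\bibitem{StrubLi} M. S. Strub, D. Li, \emph{A note on monotone mean-variance preferences for continuous processes}, Oper. Res. Lett. 48 (2020), 397 -- 400.

\bibitem{TZ} J. Trybu{\l}a, D. Zawisza, \emph{Continuous-time portfolio choice under monotone mean-variance preferences{\textemdash}stochastic factor case}, Math. Oper. Res. 44 (2019), 966 -- 987; arXiv:1403.3212.

\bibitem{Zari} T. Zariphopoulou, \emph{A solution approach to valuation with unhedgeable risks}, Finance Stoch. 5 (2001), 61 -- 82.

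\end{thebibliography}

\end{document}
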